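# On complex quadratic penalty embeddings for polynomial optimization problems.

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real penalty path may end at an infeasible point, or at a local solution far from the global one. For polynomial data we show that a complex penalty parameter removes this obstruction, and we bound the duration of a blind search. The embedding uses a quadratic penalty for equations and a shifted logarithmic barrier for inequalities.

Let $z$ be a nondegenerate Karush-Kuhn-Tucker point, for instance a nondegenerate global minimizer with its multipliers. Draw the starting vector uniformly from a convex body containing $z$, and let the parameter perform Brownian motion on the Riemann sphere. Then the path reaches the region of Newton convergence to $z$ in expected time $O(D\log L\log(10N))$. Here $D$ is the number of complex critical points of the penalty function, $N$ counts variables and multipliers, and $L$ bounds the data and the condition of $z$. For this search the linear dependence on $D$ is optimal.

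We also bound the number of Taylor re-expansions in a discrete version, but not the number of arithmetic operations. The main step is a bound, independent of $D$, for the conformal resistance between the starting point and $z$.

## 1 Introduction.

A penalty method can be read as the tracing of a curve of critical points of a one-parametric problem. This point of view removes the ill-conditioning of the classical method [20] and allows the curve to be followed through turning points. The singularities to be expected were classified by Jongen, Jonker and Twilt [15]. Gómez Bofill [10] studied the genericity of their five types inside the class of quadratic penalty embeddings.

Regularity describes the curve locally, but does not say where it goes. The convergence results for these embeddings assume a constraint qualification along the way and deliver a stationary point ([9], [12]). The global minimizer may lie on another component, and the jumps of [11] are not guaranteed to find it.

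In the last example of [10] the constraint qualification fails, and the solution is nevertheless obtained by letting the parameter run backwards for a while. This suggests a question. If the penalty parameter may move freely, does the one known path lead to the global minimizer, and how long does the search take?

On the real parameter interval the answer is negative (Example 1). Complex parameters have been used to pass around singularities and to look for further solutions ([16], [23]). In numerical algebraic geometry this is the monodromy method [22], which was applied to critical points in [18]. Its qualitative basis is Bertini's irreducibility theorem.

Irreducibility gives no bound on the duration of the search, since the sheets may be joined by very thin necks. In [6] the work is shown to be linear in the number of solutions, under the hypothesis that the loops induce uniformly distributed permutations. The complexity bounds of [3] concern finding some zero of a random or randomly perturbed dense system. We know of no earlier bound for reaching a prescribed solution by monodromy that is linear in the number of sheets and holds for fixed, arbitrary polynomial data.

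We prove such a bound here. We regard the complex curve as an electrical conductor and show that the resistance between the starting point and the solution is small on average.

The ingredients have known sources. Random starting points come from [5], and the link between resistance and hitting times is that of [4]. Claim 1 below is a known property of families of Riemann surfaces (compare [7], [13], [14]). Claims 2 and 3 use classical extremal length arguments [1], and the averaging step is an inequality of Remez type (compare [2]). The new points are the resulting quantitative form of Bertini's theorem (Proposition 1) and its consequences for pathfollowing.

We study the problem

$$P\qquad \min\{f(x)\mid x\in\mathbb R^n,\ h_i(x)=0,\ i=1,\dots,m,\quad g_j(x)\ge0,\ j=1,\dots,s\}$$

with polynomial data. Put $c=t/(1-t)$. For a starting vector $a=(x^0,\lambda^0,\mu^0)$, the embedding $P(t)$ minimizes

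$$t\big(f-(\lambda^0)^Th\big)+\frac{1-t}{2}\|x-x^0\|^2+\frac{c^2}{2}\|h\|^2-(1-t)\sum_j\mu_j^0\log(1+cg_j).\tag{1}$$

For $s=0$ and $\lambda^0=0$ this is, up to a scaling of $f$, the embedding of [10] with its slack variables eliminated and its compactification omitted. Inequalities are treated by Polyak's shifted barrier [19], because $\min\{g_j,0\}^2$ is not analytic.

Introduce the multipliers $\lambda=\lambda^0-c(1+c)h$ and $\mu_j=\mu_j^0/(1+cg_j)$. Write $y=(x,\lambda,\mu)$, $N=n+m+s$ and

$$F(y)=\big(\nabla f-Dh^T\lambda-Dg^T\mu,\ \ h,\ \ \mu_1g_1,\dots,\mu_sg_s\big).$$

The critical points of (1) are then described by

$$\Psi(y,c):=y+\Phi(c)F(y)=a.\tag{2}$$

Here $\Phi(c)$ is diagonal, with entries $c(1+c)$ in the positions of $\lambda$ and $c$ elsewhere. At $c=0$ the only solution is $y=a$. The original problem corresponds to $c=\infty$.

A zero $z$ of $F$ is called nondegenerate if $DF(z)$ is invertible. A critical point of $P$ satisfying LICQ, strict complementarity and nonsingularity of the reduced Hessian gives such a zero. No constraint qualification will be needed at any other point.

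We use the following classical material:

- Normalization and generic smoothness of complex varieties.
- Abelian differentials and their holomorphic dependence on parameters [7].
- Green functions, equilibrium potentials and plurisubharmonic functions ([1], [17], [21]).
- The conformal invariance of Brownian motion.

Section 2 states the results and reduces the main theorem to three claims. Section 3 proves these claims and treats the discrete version. Section 4 contains examples and a lower bound.

Norms are Euclidean norms or the corresponding operator norms. The Riemann sphere carries the metric $2|dc|/(1+|c|^2)$, of area $4\pi$. We write $w=1/c$.

## 2 Global convergence result.

From now on $F:\mathbb C^N\to\mathbb C^N$ is any polynomial map of degree at most $d$, with $d\ge1$, and each diagonal entry of $\Phi(c)$ is $c$ or $c(1+c)$. Let $\Gamma_a\subset\mathbb C^{N+1}$ be the solution set of (2).

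**Lemma 1**
*There are a proper algebraic subset $Z\subset\mathbb C^N$ and a holomorphic family of compact connected Riemann surfaces $C_a$, $a\notin Z$, with the following properties.*

1. *The vector $a$ is a regular value of $\Psi$, and $\Gamma_a$ is $C_a$ with finitely many points removed. The functions $y$ and $c$ are meromorphic on $C_a$, and the degree $D$ of $c$ does not depend on $a$.*
2. *Let $p=(a,0)$. For each nondegenerate zero $z$ there is a unique $q\in C_a$ with $y(q)=z$ and $c(q)=\infty$. Both points depend holomorphically on $a$. The function $c$ is a local coordinate at $p$, and $w$ is one at $q$.*

Thus $D\le d^N$ is the number of solutions of (2) for generic $a$ and $c$.

Let $S_a\subset C_a$ be the finite set of *singular points*, where $c$ is ramified or $y$ has a pole. We give $C_a$ the metric pulled back from the sphere by $c$. Its area element $dA$ has total mass $4\pi D$.

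Let $c(\tau)$, $\tau\ge0$, be Brownian motion on the sphere, with generator $\frac12\Delta$ and $c(0)=0$. Almost surely it avoids any given finite set for $\tau>0$. Hence the solution of (2) with $y(0)=a$ continues uniquely to a path $y(\tau)$.

**Definition 1**
*Let $B$ be a compact convex set with nonempty interior in $\mathbb R^N$ or in $\mathbb C^N$, contained in the ball $\|y\|\le r$, where $r\ge1$. Let $L\ge\max\{4,r\}$ be a bound for $\|F\|$ on the complex ball $\|y\|\le7r$. A nondegenerate zero $z\in B$ is called $L$-regular if $\|DF(z)^{-1}\|\le L$. Its hitting time is*

$$T_z=\inf\Big\{\tau\ \Big|\ |c(\tau)|\ge L^{10},\ \ \|y(\tau)-z\|\le\frac1{4L^2}\Big\}.$$

Newton's method for $F$ converges quadratically from $y(T_z)$ to $z$, as shown in Section 3. We abbreviate

$$K=\log L\cdot\log(10N).$$

**Theorem 1**

1. *Let $a\notin Z$ and let $z$ be an isolated zero of $F$. There is a path in $\Gamma_a$ starting at $(a,0)$ along which $D_y\Psi$ is nonsingular, $c\to\infty$ and $y\to z$.*
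2. *Let $z$ be $L$-regular, and let $a$ be uniformly distributed in $B$, independently of the Brownian motion. Then*
$$\mathbb E\,T_z\le2000\,DK.$$
3. *Under the assumptions of 2, the infimum of the spherical lengths of the parameter paths in 1 has expectation at most $20\sqrt{DK}$.*

Part 1 is a standard consequence of Lemma 1. The substance is in parts 2 and 3, which assume nothing about the other solutions, the branch points or the behaviour of $F$ at infinity.

**Corollary 1**
*Perform $\lceil\log_2D\rceil+k$ independent runs, each with a new starting vector uniform in $B$ and of duration $4000DK$. With probability at least $1-2^{-k}$, every $L$-regular zero is hit. If a global minimizer of $P$ with its multipliers is $L$-regular, then on this event the best feasible point among the zeros hit is a global minimizer.*

Indeed, by Markov's inequality each run misses a given $L$-regular zero with probability at most $1/2$. There are at most $D$ nondegenerate zeros, since they give distinct points over $c=\infty$.

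The search has a discrete version. For $Q\in C_a\setminus S_a$ put

$$\rho(Q)=\min\{1,\operatorname{dist}(Q,S_a)\}.$$

The branch $y(c)$ through $Q$ is holomorphic on the spherical cap of radius $\rho(Q)$. The *Taylor walk* starts at $Q_0=p$. It re-expands the branch at a uniformly chosen point $Q_{k+1}$ of the circle of radius $\rho(Q_k)/2$ about $Q_k$. It *finds* $z$ when $\operatorname{dist}(Q_k,q)\le\frac23\rho(Q_k)$. The current series, evaluated at $c=\infty$, then gives $z$.

**Theorem 2**
*Let $z$ be $L$-regular and $a$ uniform in $B$. Let $D_1$ bound the degrees of the curves $\Gamma_a$, $a\notin Z$. With probability at least $1/2$, the Taylor walk finds $z$ within $C(NdD_1K)^2$ steps, where $C$ is an absolute constant.*

Both theorems rest on one estimate. Fix an $L$-regular zero $z$. On $C_a\setminus\{p,q\}$ there is a harmonic function $U$, unique up to a constant, such that

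$$U=-\log|c|+\alpha+o(1)\ \text{ at }p,\qquad U=\log|w|-\beta+o(1)\ \text{ at }q.$$

We call $R(a)=\alpha+\beta$ the *resistance* between $p$ and $q$. Put

$$\varepsilon=L^{-10},\qquad\Lambda=2\log(1/\varepsilon)=20\log L,\qquad v(a)=R(a)+\Lambda.$$

**Proposition 1**
*If $a$ is uniform in $B$, then $v(a)\ge0$ almost surely and*

$$\mathbb E\exp\big(v(a)/(8\Lambda)\big)\le10N.$$

*In particular, $\mathbb E\,v\le160K$.*

The local information needed is contained in the next lemma.

**Lemma 2**
*Let $\|a\|<5r$. For $|c|\le64\varepsilon$, equation (2) has exactly one solution with $\|y-a\|\le1$. For $|w|\le64\varepsilon$, the equation $F(y)+\Phi^{-1}(y-a)=0$ has exactly one solution with $\|y-z\|\le1/(4L^2)$. These solutions are holomorphic in $c$ and $w$, respectively.*

For $a\notin Z$ and $u\le64\varepsilon$, these two branches over $|c|\le u$ and $|w|\le u$ are disjoint closed discs $\Delta_p(u)$ and $\Delta_q(u)$ in $C_a\setminus S_a$. The time $T_z$ is the hitting time of $\Delta_q(\varepsilon)$.

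Proposition 1 and Theorem 1 reduce to the following claims.

**Claim 1**
*The function $R$ is continuous and plurisuperharmonic on $\mathbb C^N\setminus Z$.*

**Claim 2**
*As $a\to z$ with $a\notin Z$, we have $\limsup R(a)\le0$.*

**Claim 3**
*Let $\|a\|<5r$ and $a\notin Z$. Let $G$ be the Green function of $W=C_a\setminus\Delta_q(\varepsilon)$ with singularity $-\log|c|$ at $p$. Then $v\ge0$, and*

$$G\le3v+\log2+G_0,\qquad\int_{W\setminus\Delta_p(\varepsilon)}|dG|^2\le2\pi v,\tag{3}$$

*where $G_0=\log\big(\varepsilon/(2|c|)\big)$ on $\Delta_p(\varepsilon/2)$ and $G_0=0$ elsewhere.*

The idea is simple. The resistance is small when we start near the solution, and a nonnegative superharmonic function that is small at one point is small on average.

*Proof of Proposition 1:*

By Claims 1 and 3, $v$ is nonnegative and plurisuperharmonic on $\{\|a\|<5r\}\setminus Z$. A plurisuperharmonic function that is bounded below extends across a proper analytic subset by taking lower limits ([17], Section 2.9). By Claim 2 the extension satisfies $v(z)\le\Lambda$.

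Fix $b\in B$. The function $u(\zeta)=v(z+\zeta(b-z))$ is nonnegative and superharmonic for $|\zeta|<2$, with $u(0)\le\Lambda$. The Riesz and Herglotz representations give

$$u(\zeta)=u(0)\int k(\zeta,\xi)\,d\nu(\xi)$$

with a probability measure $\nu$ on $0<|\xi|\le2$. For $|\xi|=2$, the function $k$ is the Poisson kernel, normalized by $k(0,\xi)=1$. For $|\xi|<2$,

$$k(\zeta,\xi)=\log\frac{|4-\zeta\bar\xi|}{2|\zeta-\xi|}\Big/\log\frac2{|\xi|}.$$

Let $\zeta\in[0,1]$. If $|\xi|\ge3/2$, Harnack's inequality on the disc of radius $3/2$ gives $k\le5$. If $|\xi|<3/2$, then $\log(2/|\xi|)>1/4$, so $k\le4\log(3/|\zeta-\xi|)$. In both cases

$$\int_0^1e^{k(\zeta,\xi)/8}\,d\zeta\le\max\{e^{5/8},2\sqrt6\}<5.$$

Jensen's inequality yields $\int_0^1e^{u(\zeta)/(8\Lambda)}d\zeta\le5$.

Let $j\le2N$ be the real dimension of $B$. In polar coordinates about $z$, a uniform point of $B$ is $z+\zeta(b-z)$, where $b$ is a random boundary point and $\zeta\in[0,1]$ is independent of $b$, with density $j\zeta^{j-1}\le2N$. Since $Z$ has measure zero in $B$, the exponential bound follows. Jensen's inequality then gives $\mathbb Ev\le8\Lambda\log(10N)=160K$. $\square$

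*Proof of Theorem 1:*

1. Near $(y,w)=(z,0)$, the $N$ equations $F(y)+\Phi^{-1}(y-a)=0$ define an analytic set of dimension at least one. The point $(z,0)$ is isolated in its intersection with $\{w=0\}$. Hence there are points of $\Gamma_a$ with $y\to z$ and $c\to\infty$, and they accumulate at a point of $C_a$. Join $p$ to this point by a path that otherwise stays in $\Gamma_a\setminus S_a$. On the regular fibre $\Gamma_a$, the matrix $D_y\Psi$ is singular exactly where $c$ is ramified.

2. The lifted path is Brownian motion on $C_a$. The expected occupation of the motion stopped at $T_z$ is given by the Green function:

$$\mathbb E\Big[\int_0^{T_z}\varphi\,d\tau\ \Big|\ a\Big]=\frac1\pi\int_WG\varphi\,dA\qquad(\varphi\ge0).\tag{4}$$

A direct calculation gives $\int G_0\,dA\le\pi\varepsilon^2/2$. Taking $\varphi=1$ and using (3), we obtain

$$\mathbb E[T_z\mid a]\le4D(3v+1).$$

Now apply Proposition 1.

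3. Let $l$ be the distance between $\Delta_p(\varepsilon)$ and $\Delta_q(\varepsilon)$, and put $\psi=\min\{1,\operatorname{dist}(\cdot,\Delta_q(\varepsilon))/l\}$. This function equals $1$ on $\Delta_p(\varepsilon)$ and vanishes on $\partial W$. By Green's formula and (3),

$$2\pi=\int_W\langle dG,d\psi\rangle\le\sqrt{2\pi v}\,\frac{\sqrt{4\pi D}}{l}.$$

Thus $\operatorname{dist}(p,q)\le\sqrt{2Dv}+4\varepsilon$. A path can be moved off a finite set with an arbitrarily small increase in length. Proposition 1 and Jensen's inequality complete the proof. $\square$

## 3 Proof of the claims.

We begin with the two lemmas.

*Proof of Lemma 1:*

Let $X$ be the closure of the graph $\{(y,c,a)\mid a=\Psi(y,c)\}$ in $\mathbb P^N\times\mathbb P^1\times\mathbb C^N$, and let $\tilde X$ be its normalization. The variety $\tilde X$ is irreducible of dimension $N+1$ and proper over $\mathbb C^N$. It contains the graph as an open set.

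The singular locus of $\tilde X$ has dimension at most $N-1$. By generic smoothness, $\tilde X\to\mathbb C^N$ is therefore a proper submersion outside a proper algebraic subset $Z$. Its fibres $C_a$ form a locally trivial smooth bundle.

The point $p$ is a section of this bundle. The union of the fibre components containing $p$ is open and closed in the total space. This space is connected because $\tilde X$ is irreducible. So every $C_a$ is connected, and $\Gamma_a$ is a nonempty Zariski open subset of it. The degree of $c$ is locally constant in $a$, hence constant.

By the implicit function theorem, $X$ is a holomorphic graph over $(c,a)$ near $p$. Near $(z,\infty,a)$ it is given by $F(y)+\Phi^{-1}(y-a)=0$, where the entries of $\Phi^{-1}$ are $w$ or $w^2/(1+w)$. Since $DF(z)$ is invertible, $X$ is there a graph over $(w,a)$. This proves the second statement. $\square$

*Proof of Lemma 2:*

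Cauchy's estimates give $\|DF\|\le L$ for $\|y\|\le6r$, and $\|D^2F\|\le L$ for $\|y\|\le5r$.

If $|c|\le64\varepsilon$, then $L\|\Phi(c)\|\le128L^{-9}\le1/2$. So $y\mapsto a-\Phi(c)F(y)$ is a contraction of the ball $\|y-a\|\le1$.

If $|w|\le64\varepsilon$, then $\|\Phi^{-1}\|\le64\varepsilon$. On the ball $\|y-z\|\le1/(4L^2)$ consider

$$y\mapsto y-DF(z)^{-1}\big(F(y)+\Phi^{-1}(y-a)\big).$$

Its derivative has norm at most $\frac14+64L^{-9}\le\frac12$. It moves $z$ by at most $384L^{-8}\le1/(8L^2)$, because $\|z-a\|\le6L$ and $L\ge4$. Hence it is a contraction of this ball. Both fixed points depend holomorphically on the parameter. $\square$

On the second ball we have $\|DF(y)^{-1}\|\le4L/3$. A Newton step from $y$ therefore has error at most $\frac23L^2\|y-z\|^2\le\frac16\|y-z\|$. This is the convergence stated after Definition 1.

*Proof of Claim 1:*

We work over a small ball in $\mathbb C^N\setminus Z$. Choose a canonical system of cycles $A_j,B_j$ on $C_a$, and a path from $p$ to $q$ disjoint from them, all moving continuously with $a$.

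Let $\omega_j$ be the holomorphic differentials with $\int_{A_i}\omega_j=\delta_{ij}$, and let $\Omega$ be their period matrix. Let $\omega$ be the differential with vanishing $A$-periods and simple poles of residue $-1$ at $p$ and $+1$ at $q$. Put

$$b_j=\int_p^q\omega_j,\qquad I=\lim_{p'\to p,\ q'\to q}\Big(\int_{p'}^{q'}\omega-\log c(p')-\log w(q')\Big).$$

The quantities $\Omega$, $b$ and $I$ are holomorphic in $a$. By Riemann's bilinear relations, $\operatorname{Im}\Omega$ is symmetric and positive definite, and $\int_{B_j}\omega=2\pi i\,b_j$ (see [7]).

For the real vector $\kappa=(\operatorname{Im}\Omega)^{-1}\operatorname{Im}b$, all periods of $\omega-2\pi i\sum_j\kappa_j\omega_j$ are purely imaginary. The real part of its integral is therefore $U$, up to a constant. Evaluating between $p$ and $q$ gives

$$\begin{aligned}R&=-\operatorname{Re}I-2\pi(\operatorname{Im}b)^T(\operatorname{Im}\Omega)^{-1}\operatorname{Im}b\\
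&=\min_{\kappa\ \mathrm{real}}\big\{-\operatorname{Re}I-4\pi\kappa^T\operatorname{Im}b+2\pi\kappa^T(\operatorname{Im}\Omega)\kappa\big\}.\end{aligned}$$

In genus zero only the first term occurs. The first line shows that $R$ is continuous. The second represents it as a minimum of pluriharmonic functions of $a$, so it is plurisuperharmonic. $\square$

For the other two claims, let $C^\delta$ be $C_a$ without the discs of radius $\delta$ about $p$ and $q$, and put $\ell=2\log(1/\delta)$. Green's formula gives

$$\int_{C^\delta}|dU|^2=2\pi(\ell+R)+o(1)\qquad(\delta\to0).\tag{5}$$

*Proof of Claim 2:*

For $a=z$, equation (2) has the constant solution $y\equiv z$. Its Jacobian $I_N+\Phi(c)DF(z)$ is singular only on a finite set $Y\subset\mathbb C\setminus\{0\}$. At $c=\infty$ the solution is regular because $DF(z)$ is invertible.

Fix a small $\eta>0$, and let $\Sigma$ be the sphere without the open discs of radius $\eta/2$ about the points of $Y$. By compactness and the implicit function theorem, the constant solution persists over $\Sigma$ for all $a$ near $z$. For such $a\notin Z$, this embeds $\Sigma$ conformally in $C_a$, sending $0$ to $p$ and $\infty$ to $q$.

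Choose a smooth closed real 1-form $\vartheta$ on $\mathbb C\setminus\{0\}$ that vanishes within distance $\eta$ of $Y$ and equals $d\arg c$ beyond distance $2\eta$. Near $c_0\in Y$ we take

$$\vartheta=d\big(\chi\cdot(\arg c-\arg c_0)\big),$$

with a cut-off function $\chi$ satisfying $|d\chi|\le2/\eta$. Then $\vartheta$ is bounded near $Y$, uniformly in $\eta$.

Transport $\vartheta$ to $\Sigma\subset C_a$ and extend it by zero. We obtain

$$\int_{C^\delta}|\vartheta|^2\le2\pi\ell+O(\eta^2),\qquad\Big|\int_{C^\delta}dU\wedge\vartheta\Big|=2\pi(\ell+R)$$

for small $\delta$. The equality follows from Stokes' theorem and the mean value property. The constant in $O(\eta^2)$ does not depend on $a$.

Apply the Cauchy-Schwarz inequality and (5), and let $\delta\to0$. This gives $R(a)\le O(\eta^2)$ for $a$ near $z$. Since $\eta$ is arbitrary, the claim follows. $\square$

*Proof of Claim 3:*

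Write $G=-\log|c|+\gamma+o(1)$ at $p$. Extend $G$ to a function $\tilde G$ by putting $\tilde G=\log(|w|/\varepsilon)$ on $\Delta_q(\varepsilon)$. Then $\phi=\tilde G-U$ is Lipschitz in local charts of $C_a$, and

$$\phi(p)-\phi(q)=\gamma+\log\varepsilon-R.$$

Green's formula gives, up to terms $o(1)$,

$$\int_{C^\delta}|d\tilde G|^2=2\pi(\ell+\gamma+\log\varepsilon),\qquad\int_{C^\delta}\langle dU,d\phi\rangle=2\pi\big(\phi(p)-\phi(q)\big).$$

Expanding $|d\tilde G|^2=|dU+d\phi|^2$ and using (5), we find

$$0\le\int_{C_a}|d\phi|^2=2\pi(R-\gamma-\log\varepsilon).$$

The function $H=G-\log(\varepsilon/|c|)$ is harmonic on $\Delta_p(\varepsilon)$ and nonnegative on its boundary. Hence $H\ge0$, and

$$0\le H(p)=\gamma-\log\varepsilon\le R-2\log\varepsilon=v.$$

By Harnack's inequality, $H\le3v$ on $\Delta_p(\varepsilon/2)$. This is the first inequality of (3) on that disc. The maximum principle extends it to the rest of $W$.

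Finally, Green's formula gives

$$\int_{W\setminus\Delta_p(\varepsilon)}|dG|^2=2\pi H(p)-\int_{\Delta_p(\varepsilon)}|dH|^2\le2\pi v.\qquad\square$$

It remains to treat the discrete search.

*Proof of Theorem 2:*

Fix $a\in B\setminus Z$. Let $\sigma$ be the sum of the local degrees of $c$ at the points of $S_a$, and put $M=D+\sigma$.

We first bound $M$. A generic linear function $u$ of $(y,c)$ has degree between $D$ and $D_1$ on $C_a$, and has a pole at every point of $C_a\setminus\Gamma_a$. On $\Gamma_a$, the differential $du$ vanishes to the same order as the Jacobian determinant of $(\Psi,u)$. This determinant is a polynomial of degree at most $N(d+1)$. So the total ramification of $u$ is at most $(N(d+1)+1)D_1$.

By the Riemann-Hurwitz formula, the total ramification of $c$ is no larger. The number $\sigma$ is at most twice this ramification plus the number of poles of $y$. Hence

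$$M\le8NdD_1.$$

Next we record two properties of $\rho$. Every point with $\rho<1$ is the end of a geodesic of length $\rho$ issuing from $S_a$, and the cone angles at $S_a$ add up to $2\pi\sigma$. Polar coordinates give

$$\int_{\{\rho<1\}}\varphi(\rho)\,dA\le2\pi\sigma\int_0^1\varphi(\xi)\,\xi\,d\xi\qquad(\varphi\ge0).\tag{6}$$

By Lemma 2, we also have $\rho\ge60\varepsilon$ on $\Delta_p(\varepsilon)\cup\Delta_q(\varepsilon)$.

Realize the Taylor walk by successive exits of the Brownian motion from its caps, and write $\rho_k=\rho(Q_k)$. During step $k$ we have $\rho_k/2\le\rho\le3\rho_k/2$. If $T_z$ falls in this step, then $\rho_k\ge40\varepsilon$, so

$$\operatorname{dist}(Q_k,q)\le\rho_k/2+2\varepsilon\le\tfrac23\rho_k.$$

It therefore suffices to count the steps begun before $T_z$.

Put $V=3v+1$, $\ell_0=10VM$ and $r_0=\varepsilon e^{-\ell_0}$. We show that the motion is unlikely to enter $E=\{\rho\le r_0\}$ before $T_z$. The function

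$$\min\{1,\log^+(\varepsilon/\rho)/\ell_0\}$$

equals $1$ on $E$ and has compact support in $W$. By (6), its Dirichlet integral is at most $2\pi\sigma/\ell_0$. The equilibrium measure $\nu$ of $E$ in $W$ therefore has mass at most $\sigma/\ell_0$. By (3), the probability of entering $E$ is

$$\int G\,d\nu\le V\sigma/\ell_0\le1/10.$$

Let $J$ be the number of steps begun before $T_z$ with $\rho_k>r_0$. Put $\varphi=\rho^{-2}$ where $\rho\ge r_0/2$, and $\varphi=0$ elsewhere. The conditional expected duration of step $k$ is

$$-4\log\cos(\rho_k/4)\in[\rho_k^2/8,\ \rho_k^2/4].$$

Each counted step thus contributes at least $1/18$ to $\int\varphi\,d\tau$ in conditional expectation. The part of the last step after $T_z$ contributes at most $1$ in expectation. By (3), (4) and (6),

$$\mathbb E[J\mid a]\le18\Big(2+V\big(4D+2\sigma\log(2/r_0)\big)\Big)\le C'VM(VM+\log L),$$

with an absolute constant $C'$.

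By Proposition 1, $v\le1600K$ with probability at least $9/10$. Given $a$, with probability at least $8/10$ the set $E$ is avoided and $J$ is at most ten times its expectation. On both events the walk finds $z$ within $O(M^2K^2)$ steps. $\square$

## 4 Examples and a lower bound.

**Example 1.** Real pathfollowing can fail on an open set of starting vectors. Take $n=m=1$, $s=0$, $f=0$ and $h(x)=x^3-3x+3$. The only feasible point lies near $-2.1$ and is nondegenerate. Eliminating $\lambda$ from (2) gives

$$x-x^0-c\lambda^0h'(x)+c^2(1+c)h(x)h'(x)=0.$$

Let $|x^0-1|\le1/4$, $|\lambda^0|\le1/2$ and $c\ge0$. At $x=1/2$ the left side is at most

$$-\tfrac14+\tfrac98c-\tfrac{117}{32}c^2<0.$$

At $x=3/2$ it is at least

$$\tfrac14-\tfrac{15}8c+\tfrac{225}{32}c^2>0.$$

However $t$ moves in $[0,1)$, the real path stays in $1/2<x<3/2$, where $h\ge1$. By Theorem 1, complex continuation reaches the solution for almost all these starting vectors.

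**Example 2.** The last example of [10] is

$$\min\big\{(x_1+4)^2+0.5x_2^2\ \big|\ 3x_1^4+8x_1^3-6x_1^2-24x_1+x_2^2\le0\big\}.$$

From the starting point used there, the pure penalty method tends to the infeasible point $(-2,0)$. The global minimizer is $(0,0)$, with multiplier $1/3$ and reduced Hessian $5/3$. It is nondegenerate, so Theorem 1 applies.

For generic $a$ and $c$, the first two equations of (2) express $\mu$ and $x_2$ rationally in $x_1$. The third then becomes an equation of degree $11$. Thus $D\le11$.

The next statement shows that the factor $D$ in the bound for $T_z$ cannot be reduced in general.

**Proposition 2**
*If $z_1,\dots,z_k$ are distinct $L$-regular zeros, then for every $a\in B\setminus Z$,*

$$\frac1k\sum_{i=1}^k\mathbb E[T_{z_i}\mid a]\ge k-1.$$

*Proof:*

The discs $\Delta_q(64\varepsilon)$ belonging to different zeros are disjoint. Between hits of two different zeros, $|c|$ must therefore fall to $1/(64\varepsilon)$ and rise again to $1/\varepsilon$.

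The process $\log(1+|c(\tau)|^2)-\tau/2$ is a local martingale. Hence each such rise has expected duration

$$2\log\frac{1+\varepsilon^{-2}}{1+(64\varepsilon)^{-2}}\ge2.$$

The $j$-th smallest hitting time thus has expectation at least $2(j-1)$. Summing over $j$ gives the assertion. $\square$

**Example 3.** For the unconstrained function $f=\sum_i(x_i^4/4-x_i^2/2)$ we have $D=3^n$. Take for $B$ the ball of radius $\sqrt n$. All $3^n$ critical points are $L$-regular with $L=350n^{3/2}$. Their average expected hitting time lies between $D-1$ and $O(D\log^2(2n))$.

We close with the limits of these results. The number $D$ can be exponential in $N$. Brownian time does not measure the work spent near singular points. Theorem 2 counts the steps spent there, but it takes the local series and their radii as given. We therefore claim no improvement in arithmetic complexity over symbolic methods such as [8].

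Finally, the proof uses the compactness of $C_a$. Although Proposition 1 does not involve $D$, we obtain no convergence statement for non-polynomial analytic data.

## References

[1] Ahlfors, L.V., Conformal Invariants, McGraw-Hill, New York, 1973.

[2] Brudnyi, A., Local inequalities for plurisubharmonic functions, Ann. of Math. 149 (1999), 511-533.

[3] Bürgisser, P. and Cucker, F., On a problem posed by Steve Smale, Ann. of Math. 174 (2011), 1785-1836.

[4] Chandra, A.K., Raghavan, P., Ruzzo, W.L., Smolensky, R. and Tiwari, P., The electrical resistance of a graph captures its commute and cover times, Comput. Complexity 6 (1996), 312-340.

[5] Chow, S.-N., Mallet-Paret, J. and Yorke, J.A., Finding zeroes of maps: homotopy methods that are constructive with probability one, Math. Comp. 32 (1978), 887-899.

[6] Duff, T., Hill, C., Jensen, A., Lee, K., Leykin, A. and Sommars, J., Solving polynomial systems via homotopy continuation and monodromy, IMA J. Numer. Anal. 39 (2019), 1421-1446.

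[7] Fay, J.D., Theta Functions on Riemann Surfaces, Lecture Notes in Math. 352, Springer-Verlag, Berlin, 1973.

[8] Giusti, M., Lecerf, G. and Salvy, B., A Gröbner free alternative for polynomial system solving, J. Complexity 17 (2001), 154-211.

[9] Gollmer, R., Guddat, J., Guerra, F., Nowack, D. and Rückmann, J.-J., Pathfollowing methods in nonlinear optimization I: penalty embedding, in: Parametric Optimization and Related Topics III, Peter Lang Verlag, Frankfurt a.M., 1993, 163-214.

[10] Gómez Bofill, W., On generic quadratic penalty embeddings for nonlinear optimization problems, preprint, 1997.

[11] Guddat, J., Guerra, F. and Jongen, H.Th., Parametric Optimization: Singularities, Pathfollowing and Jumps, John Wiley, Chichester, and Teubner, Stuttgart, 1990.

[12] Guddat, J., Guerra, F. and Nowack, D., On the role of the Mangasarian-Fromovitz constraint qualification for penalty, exact penalty and Lagrange multiplier methods, in: Mathematical Programming with Data Perturbations, Marcel Dekker, New York, 1997.

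[13] Hain, R., Biextensions and heights associated to curves of odd genus, Duke Math. J. 61 (1990), 859-898.

[14] Hamano, S., Maitani, F. and Yamaguchi, H., Variation formulas for principal functions, II: applications to variation for harmonic spans, Nagoya Math. J. 204 (2011), 19-56.

[15] Jongen, H.Th., Jonker, P. and Twilt, F., Critical sets in parametric optimization, Math. Program. 34 (1986), 333-353.

[16] Kalaba, R. and Tesfatsion, L., Solving nonlinear equations by adaptive homotopy continuation, Appl. Math. Comput. 41 (1991), 99-115.

[17] Klimek, M., Pluripotential Theory, Oxford University Press, 1991.

[18] Martín del Campo, A. and Rodriguez, J.I., Critical points via monodromy and local methods, J. Symbolic Comput. 79 (2017), 559-574.

[19] Polyak, R., Modified barrier functions (theory and methods), Math. Program. 54 (1992), 177-222.

[20] Poore, A.B. and Al-Hassan, Q., The expanded Lagrangian system for constrained optimization problems, SIAM J. Control Optim. 26 (1988), 417-427.

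[21] Ransford, T., Potential Theory in the Complex Plane, Cambridge University Press, 1995.

[22] Sommese, A.J. and Wampler, C.W., The Numerical Solution of Systems of Polynomials Arising in Engineering and Science, World Scientific, Singapore, 2005.

[23] Wolf, D.M. and Sanders, S.R., Multiparameter homotopy methods for finding DC operating points of nonlinear circuits, IEEE Trans. Circuits Syst. I 43 (1996), 824-838.
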